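# Lifting Theorems Meet Rectangle Covers: Every Hard Gadget Lifts after One Majority Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic lifting theorem turns the decision tree depth $\mathrm{DT}(f)$ of an $n$-bit search problem $f$ into a communication lower bound for $f\circ g$. Such theorems are known for gadgets $g$ with special structure or strong pseudorandomness. We extend a density increment argument, used by Yang and Zhang for Equality, to arbitrary total Boolean gadgets:

- If $g$ has deterministic communication complexity $D(g)\ge c\log^2 n$, for an absolute constant $c$, then $f\circ \mathrm{MAJ}_3\circ g$ requires $\Omega(\mathrm{DT}(f)\sqrt{D(g)})$ bits. This carries the direct-sum bound of Feder, Kushilevitz, Naor and Nisan over to all outer problems.
- If $g$ or its negation has fractional blocky cover number $B\ge n^{1+\varepsilon}$, for a fixed $\varepsilon>0$, then $f\circ g$ itself requires $\Omega(\mathrm{DT}(f)\log B)$ bits. For $B\ge n^{3+\varepsilon}$, this holds even with an Equality oracle.
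- The majority gate cannot be dropped in general. There is a total function with $\mathrm{DT}(f)=\Omega(n)$ whose composition with $b$-bit Equality costs only $O(n^{2/3}b)$ bits.

## 1 Introduction

*Lifting theorems* are a central tool in communication complexity. Given a problem $f$ on $n$ bits and a two-party gadget $g$, Alice and Bob must solve $f$ on the string $g(x_1,y_1),\dots,g(x_n,y_n)$. Following a decision tree costs $\mathrm{DT}(f)\cdot D(g)$ bits, and a lifting theorem says that they cannot do much better.

Much work has gone into finding out which gadgets have this property. It was proved for the index gadget [RM99, GPW18, LMM+22], for inner product and gadgets with a hitting property [CKLM19, WYY17], and for gadgets with small discrepancy under a product distribution [CFK+21, MM22]. For Equality it fails on some partial functions, and Loff and Mukhopadhyay [LM19] proved a substitute that charges for only one of the two answers to a query. For arbitrary gadgets and total $f$, Iyer [Iye25] proved a lower bound of $\Omega(\mathrm{DT}(f)^{1/6}\sqrt{D(g)})$. In contrast, a direct-sum bound that is linear in $n$ has long been known for all total gadgets: $n$ copies of $g$ cost roughly $n\sqrt{D(g)}$ bits or more [FKNN95].

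Our starting point is the work of Yang and Zhang [YZ23] on sparse unique-disjointness. They recast the simulation of [LM19] as a *density increment argument*, and stressed that it gives bounds that neither rank nor information complexity can give. We show that an argument of this kind needs no special structure in the gadget. A lower bound on its rectangle covers is enough.

### 1.1 Our results

Throughout, $g$ is a total Boolean function on a finite domain, and $f$ is an arbitrary search problem on $n\ge2$ bits unless stated otherwise. Let $C^*(g)$ be the larger of the fractional cover numbers of $g^{-1}(0)$ and $g^{-1}(1)$ by monochromatic rectangles. In $f\circ\mathrm{MAJ}_3\circ g$, each input bit of $f$ is the majority of three copies of $g$ on separate inputs.

**Theorem 1.1.** *For every $f$ and $g$,*
$$D(f\circ \mathrm{MAJ}_3\circ g)\ \ge\ \frac12\,\mathrm{DT}(f)\cdot\log\frac{C^*(g)}{12n}.$$
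*In particular, there is an absolute constant $c$ such that $D(g)\ge c\log^2 n$ implies*
$$D(f\circ \mathrm{MAJ}_3\circ g)=\Omega\big(\mathrm{DT}(f)\sqrt{D(g)}\big).$$

To our knowledge, this is the first deterministic lifting theorem that is linear in $\mathrm{DT}(f)$ and assumes only that $g$ is hard. Taking $f$ to be the identity gives the square-root bound of [FKNN95], so a larger exponent would improve their theorem. The first inequality is tight up to a constant factor whenever $\log C^*(g)=\Omega(D(g))$ and $C^*(g)\ge (12n)^2$.

Our second result has no extra gate. The *load* of a fractional cover is the largest total weight that it puts on one row or one column. Define $\kappa(g)$ in the same way as $C^*(g)$, but minimizing the load. Within a factor of two, this is the fractional blocky cover number of $g$ or $\neg g$, whichever is larger. That measure governs nondeterministic protocols with an Equality oracle [PSS23, GHR25].

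**Theorem 1.2.** *For every $f$ and $g$,*
$$D(f\circ g)\ \ge\ \frac12\,\mathrm{DT}(f)\cdot\log\frac{\kappa(g)}{8n}.$$

Together with Lemma 2.3, this recovers several known theorems and covers new gadgets.

- *Discrepancy.* Discrepancy $\Delta$ under any distribution gives $\kappa\ge 1/(16\Delta)$. The deterministic theorem of [MM22] needs a product distribution and $\Delta\le n^{-c}$ for a large constant $c$. Here $\Delta\le n^{-1-\varepsilon}$ suffices.
- *Dispersers.* If every monochromatic rectangle has a side of density at most $\delta$, then $\kappa\ge1/(4\delta)$. This includes the total gadgets with the hitting property of [CKLM19]. It also gives lifting with an index gadget of size $O(n\log n)$, as in [LMM+22], without sunflower lemmas.
- *Gadgets that are easy with randomness.* Testing whether two vectors of three $b$-bit integers are orthogonal has randomized complexity $O(\log b)$ [CLV19], but $\kappa=2^{\Omega(b)}$ (see [GHR25, Section 5.3]). So it lifts at the optimal rate $\Theta(b)$ once $b$ is a large multiple of $\log n$.

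For total outer functions we also get a bound for every hard gadget.

**Corollary 1.3.** *If $f$ is a total Boolean function and $D(g)\ge c\log^2n$ for a sufficiently large absolute constant $c$, then*
$$D(f\circ g)=\Omega\big(\deg(f)\sqrt{D(g)}\big)=\Omega\big(\mathrm{DT}(f)^{1/3}\sqrt{D(g)}\big).$$

This doubles the exponent of [Iye25]. The hypothesis there is weaker, as it only asks for $D(g)$ to exceed a constant.

Let $D^{\mathrm{EQ}}$ denote the cost of deterministic protocols in which an Equality test of any length costs one. For somewhat harder gadgets, Theorem 1.2 extends to this model.

**Theorem 1.4.** *For every $f$ and $g$,*
$$D^{\mathrm{EQ}}(f\circ g)\ \ge\ \frac1{11}\,\mathrm{DT}(f)\cdot\log\frac{\kappa(g)}{5120\,n^3}.$$

Our last result shows why Theorem 1.1 has a gate. The $b$-bit Equality and Greater-Than gadgets, $\mathrm{EQ}_b$ and $\mathrm{GT}_b$, both have $C^*\ge2^b$.

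**Theorem 1.5.** *Each of the following holds for infinitely many $n$.*

1. *There is a total $f_1:\{0,1\}^n\to\{0,1\}$ with $\mathrm{DT}(f_1)=\Omega(n)$ and $D(f_1\circ \mathrm{EQ}_b)=O(n^{2/3}b)$ for all $b\ge1$.*
2. *There is a total $f_2:\{0,1\}^n\to\{0,1\}$ for which every decision tree has a path with $\Omega(n)$ answers $0$ and a path with $\Omega(n)$ answers $1$, while $D(f_2\circ\mathrm{GT}_b)=O(n^{2/3}b\log n)$ for all $b\ge n$.*

By the first part, the bound $\Omega(\mathrm{DT}(f)D(g))$ suggested in [Iye25] fails for Equality even when $f$ is total. By the second, charging for only one of the two answers, as in [LM19], does not repair it for all gadgets.

### 1.2 Our techniques

We outline the proof of Theorem 1.1. For Equality, the arguments of [LM19, YZ23] maintain a *square*: a set of strings $s$ such that the diagonal pair $(s,s)$ is still possible on the unqueried coordinates. Communication decreases the density of the square, and projecting away a coordinate increases it.

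For a general gadget, we replace the diagonal by a distribution on, say, the $1$-entries under which every $1$-rectangle is small. We maintain a set $S$ of tuples of such entries. The difficulty is that a query may be answered $0$, while $S$ contains no $0$-entries.

We obtain $0$-entries by pairing the rows of one point of $S$ with the columns of another. Call a point *flexible* if such pairings can produce any pattern of answers around it. The main lemma shows that a single pass over the coordinates, discarding little mass at each, leaves only flexible points. Flexibility survives every projection. So after this pass we can make any number of queries, choosing each projection only to increase the density.

The majority gate supplies the increase. Two of its inputs suffice to fix its value, so the third can be projected away with no condition on it. This returns the density that the protocol had removed from that input.

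**Connections to lifting theorems.** The alternation of messages and projections is due to Raz and McKenzie [RM99]. Our flexibility lemma replaces the thickness and full-range lemmas used in [YZ23]. Its pruning resembles the splitting of an independent set in Zhu's proof of the fractional Hedetniemi conjecture [Zhu11]. The property of majority that we use is *stifling*, introduced for parity decision trees in [CMSS23] (see also [BK23]). Taking the hard distribution from a fractional cover follows [FKNN95, KKN95].

**Connections to information complexity.** The density of $S$ measures what an outside observer has learned. One Equality test can teach this observer a great deal. For Theorem 1.4 we therefore use a density that measures what each player has learned about the other's input. It is a min-entropy analogue of internal information cost.

## 2 Preliminary

Logarithms are in base $2$. A search problem assigns a nonempty set of valid outputs to each $z\in\{0,1\}^n$. Partial functions are included by making all outputs valid outside the promise. A *$c$-rectangle* of $g:\mathcal X\times\mathcal Y\to\{0,1\}$ is a possibly empty rectangle on which $g$ equals $c$.

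For a rectangle $R\subseteq\mathcal X^n\times\mathcal Y^n$ and $I\subseteq[n]$, let $R_I$ be its projection to the coordinates in $I$. We identify $\mathcal X^I\times\mathcal Y^I$ with $(\mathcal X\times\mathcal Y)^I$, and write $s_{-j}$ for the tuple $s$ without coordinate $j$.

In a protocol with an Equality oracle, each internal node tests whether a string computed by Alice equals a string computed by Bob. The cost is the depth. Such a test can also transmit a bit.

A *fractional $c$-cover* gives nonnegative weights to $c$-rectangles so that every $c$-entry receives total weight at least one. Let $C_c^*(g)$ be the least total weight of such a cover, and let $\kappa_c(g)$ be the least load. Thus $C^*=\max_c C^*_c$ and $\kappa=\max_c\kappa_c$. Linear programming duality gives the following.

**Fact 2.1.** *Suppose $g^{-1}(c)\neq\emptyset$.*

1. *There is a distribution on $g^{-1}(c)$ under which every $c$-rectangle has measure at most $1/C_c^*(g)$.*
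2. *There are distributions $\mu$ on $g^{-1}(c)$ and $\pi$ on the disjoint union $\mathcal X\sqcup\mathcal Y$ such that every $c$-rectangle satisfies $\mu(A\times B)\le(\pi(A)+\pi(B))/\kappa_c(g)$.*

A set of entries is *blocky* if it is a union of rectangles, no two of which share a row or a column. Let $\mathrm{fbc}_c(g)$ be the fractional cover number of $g^{-1}(c)$ by blocky sets of $c$-entries. The next two lemmas follow from standard arguments, which are given in Appendix A.

**Lemma 2.2.** $D(g)=O(\log^2(2C^*(g)))$.

**Lemma 2.3.**

1. *$\kappa_c(g)\le \mathrm{fbc}_c(g)\le2\kappa_c(g)$.*
2. *If $g$ has discrepancy at most $\Delta$ under some distribution, then $\kappa(g)\ge1/(16\Delta)$.*
3. *For all distributions $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$, some monochromatic rectangle $A\times B$ has $\min\{\alpha(A),\beta(B)\}\ge1/(4\kappa(g))$.*

## 3 Deterministic lifting for gadgets with a frame

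In this section we prove a lifting theorem from an abstract condition on the gadget. Section 4 verifies the condition.

**Definition 3.1 (Frame).** Consider the following data for a gadget $g$:

- a distribution $\mu$ with support $Z\subseteq\mathcal X\times\mathcal Y$;
- a finite indexed family of subsets of $Z$, called *cells*, whose union is $Z$, and a distribution $\pi$ on the cells;
- for each cell $C$, a $0$-rectangle $C^0$ and a $1$-rectangle $C^1$.

For $F\subseteq Z$, let $\langle F\rangle$ be the smallest rectangle containing $F$, and let
$$\partial F=\Pr_{C\sim\pi}[C\cap F\ne\emptyset].$$
A point $e\in F$ is *free in $F$* if, for every cell $C\ni e$, both $C^0$ and $C^1$ meet $\langle F\rangle$. The data form an *$\epsilon$-frame* if every $F\subseteq Z$ satisfies
$$\mu(\{e\in F: e\text{ is not free in }F\})\le\epsilon\cdot\partial F.$$

**Theorem 3.2.** *If $g$ has an $\epsilon$-frame with $\epsilon>0$, then $D(f\circ g)\ge\frac12\mathrm{DT}(f)\log\frac1{4\epsilon n}$.*

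### 3.1 Key definitions and lemmas

Fix an $\epsilon$-frame. The set $I\subseteq[n]$ will be the set of unqueried coordinates.

**Definition 3.3 (Density function and projection).** The *density* $\mu(S)$ of $S\subseteq Z^I$ is its measure under the product distribution $\mu^I$. The set $Z^\emptyset$ consists of one point, of measure one. For $j\in I$ and a cell $C$, define
$$\Pi_{j,C}(S)=\{s_{-j}:s\in S,\ s_j\in C\},\qquad \partial_jS=\mathop{\mathbb E}_{C\sim\pi}\,\mu(\Pi_{j,C}(S)).$$

For $t\in Z^{I\setminus\{j\}}$, write $S[t]=\{s_j:s\in S,\ s_{-j}=t\}$. Exchanging the two expectations gives
$$\partial_jS=\mathop{\mathbb E}_{t\sim\mu^{I\setminus\{j\}}}\partial(S[t]).\tag{1}$$
Removing points from $S$ cannot increase $\partial_jS$.

**Definition 3.4 (Flexibility).** Let $R\subseteq\mathcal X^n\times\mathcal Y^n$ be a rectangle. A point $s\in Z^I$ is *flexible in $R$* if the following holds. For every $J\subseteq I$, and every choice of cells $C_j\ni s_j$ and bits $c_j$ for $j\in J$, there is $(x,y)\in R$ with
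$$(x_j,y_j)\in C_j^{c_j}\ \text{ for }j\in J,\qquad (x_j,y_j)=s_j\ \text{ for }j\in I\setminus J.$$

Two properties follow directly from the definition.

**Fact 3.5.** *Let $s\in Z^I$ be flexible in $R$.*

1. *We have $s\in R_I$, and every string in $\{0,1\}^I$ equals $(g(x_j,y_j))_{j\in I}$ for some $(x,y)\in R$.*
2. *If $s_j\in C$ and $c\in\{0,1\}$, then $s_{-j}$ is flexible in the rectangle $\{(x,y)\in R:(x_j,y_j)\in C^c\}$.*

For the first, take $J=\emptyset$ and $J=I$. For the second, add $j$ to $J$, with the cell $C$ and the bit $c$.

**Lemma 3.6 (Flexibility lemma).** *Let $S\subseteq Z^I\cap R_I$. The points of $S$ that are not flexible in $R$ have measure at most $\epsilon\sum_{j\in I}\partial_jS$.*

*Proof.* Rename the coordinates so that $I=[m]$. Let $S_0=S$, and for $j=1,\dots,m$ let
$$S_j=\{s\in S_{j-1}: s_j\text{ is free in }S_{j-1}[s_{-j}]\}.$$
By the frame inequality and (1),
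$$\mu(S_{j-1}\setminus S_j)\le\epsilon\,\partial_jS_{j-1}\le\epsilon\,\partial_jS.$$
It remains to show that every $s\in S_m$ is flexible.

Fix $J$, the cells and the bits, and write $C_j^{c_j}=A_j\times B_j$. Starting from $s^{(m)}=s$, we define $s^{(j-1)}\in S_{j-1}$ for $j=m,\dots,1$, changing only coordinate $j$ at step $j$. If $j\notin J$, we change nothing. If $j\in J$, then coordinate $j$ of $s^{(j)}$ still equals $s_j\in C_j$. It is free in $S_{j-1}[s^{(j)}_{-j}]$, because $s^{(j)}\in S_j$. Hence we can replace it by an entry whose row is in $A_j$ and remain in $S_{j-1}$.

This produces $s'\in S$ that agrees with $s$ outside $J$ and whose $j$-th row is in $A_j$ for all $j\in J$. The same procedure for columns produces $s''\in S$ that agrees with $s$ outside $J$ and whose $j$-th column is in $B_j$ for all $j\in J$. Since $R_I$ is a rectangle containing $s'$ and $s''$, it contains the pair formed by the rows of $s'$ and the columns of $s''$. Any extension of this pair in $R$ is as required. ∎

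### 3.2 Building a decision tree

Let $\Lambda=1/(4\epsilon n)$. We may assume $\Lambda>1$, since otherwise Theorem 3.2 is trivial. Fix a protocol of depth $d$ for $f\circ g$.

> **Algorithm 1** (query access to $z\in\{0,1\}^n$).
> Start at the root $v$, with $R=\mathcal X^n\times\mathcal Y^n$, $I=[n]$ and $S=Z^n$. While $v$ is not a leaf, perform one round:
>
> 1. *Pruning.* Remove from $S$ all points that are not flexible in $R$.
> 2. *Projection.* While some $j\in I$ has $\partial_jS>\Lambda\mu(S)$, choose a cell $C$ with $\mu(\Pi_{j,C}(S))>\Lambda\mu(S)$ and query $z_j$. Restrict $R$ to inputs with $(x_j,y_j)\in C^{z_j}$, replace $S$ by $\Pi_{j,C}(S)$, and remove $j$ from $I$.
> 3. *Communication.* The bit sent at $v$ splits $R$ into two rectangles. Choose one of them, $R'$, with $\mu(S\cap R'_I)\ge\mu(S)/2$. Replace $S$ by $S\cap R'_I$ and $R$ by $R'$, and move to the corresponding child.
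>
> Output the label of the leaf.

*Proof of Theorem 3.2.* We claim that the following hold on arrival at each node $v$.

- (a) Every input in $R$ reaches $v$ and has $g(x_j,y_j)=z_j$ for all $j\notin I$.
- (b) $S$ is a nonempty subset of $R_I$.
- (c) $\partial_jS\le2\Lambda\mu(S)$ for all $j\in I$.

They hold at the root. Suppose they hold at the start of a round. By Lemma 3.6, pruning removes measure at most $2\epsilon n\Lambda\mu(S)=\mu(S)/2$. By Fact 3.5, all points of $S$ remain flexible throughout step 2, and so remain in $R_I$. Step 2 preserves (a), because $C^{z_j}$ is a $z_j$-rectangle, and it ends with $\partial_jS\le\Lambda\mu(S)$ for all $j\in I$.

In step 3, the projections of the two rectangles cover $S$, so $R'$ exists. This step loses at most half of the density and does not increase any $\partial_jS$. Thus (a)–(c) hold at the child.

At the leaf, (c) and Lemma 3.6 give a flexible point. By (a) and Fact 3.5, some input reaching the leaf has gadget outputs exactly $z$. So the label is valid for $z$.

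Each round loses a factor of at most $4$ in density, and each query gains a factor of at least $\Lambda$. The density starts at one and never exceeds one. If $q$ queries are made, then $\Lambda^q4^{-d}\le1$. Hence $\mathrm{DT}(f)\le 2d/\log\Lambda$. ∎

## 4 Frames for arbitrary gadgets

### 4.1 Lifting with one gate

A function $h:\{0,1\}^k\to\{0,1\}$ is *stifled* if, for every $i\in[k]$ and $c\in\{0,1\}$, some assignment to the variables other than the $i$-th forces $h=c$. Majority of three is stifled: set the other two variables to $c$.

**Lemma 4.1.** *If $h$ is a stifled function on $k$ bits, then $h\circ g$ has a $(k/C^*(g))$-frame.*

*Proof.* By negating $g$ and all inputs of $h$ if necessary, assume $K:=C^*(g)=C_1^*(g)$. Let $\nu$ be the distribution on $g^{-1}(1)$ from Fact 2.1(1), with support $W$. Take $Z=W^k$ and $\mu=\nu^k$. For points $e,e'\in Z$, write $e_l=(a_l,b_l)$ and $e'_l=(a'_l,b'_l)$.

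For $i\in[k]$ and $t\in W^{[k]\setminus\{i\}}$, define the cell $C_{i,t}=\{e:e_{-i}=t\}$ and give it probability $\nu^{k-1}(t)/k$. For a bit $c$, fix an assignment $w$ to the variables other than the $i$-th that forces $h=c$. With $a_l$ denoting the row of $t_l$, put
$$C_{i,t}^c=\{(x,y)\in\mathcal X^k\times\mathcal Y^k:\ x_l=a_l\text{ and }g(a_l,y_l)=w_l\text{ for all }l\ne i\}.$$
This is a $c$-rectangle of $h\circ g$.

Let $F\subseteq Z$ and $F_0=F$. For $i=1,\dots,k$, let $F_i$ consist of those $e\in F_{i-1}$ for which some $e'\in F_{i-1}$ has $e'_{-i}=e_{-i}$ and $g(a_i,b'_i)=0$.

Consider the points of one cell $C_{i,t}$ that are removed at step $i$. Any two of them, $e$ and $e'$, satisfy $g(a_i,b_i')=1$. Their $i$-th entries therefore lie in a single $1$-rectangle, which has $\nu$-measure at most $1/K$. Summing over the cells that meet $F$,
$$\mu(F\setminus F_k)\le\sum_{(i,t):\,C_{i,t}\cap F\neq\emptyset}\frac{\nu^{k-1}(t)}K=\frac kK\,\partial F.$$

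Finally, let $e\in F_k$ and $w\in\{0,1\}^k$. Go back through $F_k,\dots,F_0$ as in Lemma 3.6. At step $l$, keep coordinate $l$ if $w_l=1$, and otherwise replace it using the definition of $F_l$. We obtain $e'\in F$ with $g(a_l,b'_l)=w_l$ for all $l$. The rows of $e$ and the columns of $e'$ form a point of $\langle F\rangle$. For any cell $C\ni e$ and bit $c$, a suitable $w$ puts this point in $C^c$. So $e$ is free in $F$. ∎

*Proof of Theorem 1.1.* Apply Theorem 3.2 to the gadget $\mathrm{MAJ}_3\circ g$, with $\epsilon=3/C^*(g)$. For the second statement, Lemma 2.2 gives $\log C^*(g)\ge\Omega(\sqrt{D(g)})-1$. This is at least $2\log(12n)$ when $c$ is large. ∎

### 4.2 Lifting without a gate

Here the cells are the rows and columns of the gadget.

**Lemma 4.2.** *Let $\mu$ be a distribution on $g^{-1}(1)$ and $\pi$ a distribution on $\mathcal X\sqcup\mathcal Y$. Suppose that $\mu(A\times B)\le\eta(\pi(A)+\pi(B))$ for every $1$-rectangle. Then $g$ has a $2\eta$-frame with these distributions, whose cells are the rows and columns of the support of $\mu$.*

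*Proof.* For the cell $C$ of a row $a$, let $C^c=\{a\}\times\{y:g(a,y)=c\}$. Define the rectangles of a column symmetrically.

Let $F$ be a subset of the support, with $\langle F\rangle=A\times B$. Then $\partial F=\pi(A)+\pi(B)$. Let $A'$ be the set of rows in $A$ that have no $0$-entry in $A\times B$, and define $B'\subseteq B$ likewise.

A point $(a,b)\in F$ lies in $C^1$ for both of its cells. It is therefore free unless $a\in A'$ or $b\in B'$. Both $A'\times B$ and $A\times B'$ are $1$-rectangles, and each has measure at most $\eta\,\partial F$. ∎

*Proof of Theorem 1.2.* By negating $g$ and the inputs of $f$ if necessary, assume $\kappa(g)=\kappa_1(g)$. Fact 2.1(2) and Lemma 4.2 give a $(2/\kappa(g))$-frame. Apply Theorem 3.2. ∎

*Proof of Corollary 1.3.* Let $r$ be the real rank of $g$. We use three known results.

- If every submatrix of $g$ has a monochromatic rectangle of density at least $\delta$, then $D(g)=O(\log(2r)\cdot\log(2r/\delta))$ [NW95].
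- The rank of $f\circ g$ is at least $(r-1)^{\deg f}$ for nonconstant total $f$ [Iye25, Lemma 14].
- $\deg(f)\le\mathrm{DT}(f)\le2\deg(f)^3$ [Mid04].

If $\log\kappa(g)\ge\sqrt{D(g)}$, then Theorem 1.2 gives the claim. Otherwise, Lemma 2.3(3) shows that every submatrix has a monochromatic rectangle of density at least $2^{-2\sqrt{D(g)}-4}$. The first result then forces $\log r=\Omega(\sqrt{D(g)})$, and the second gives $D(f\circ g)=\Omega(\deg(f)\sqrt{D(g)})$. ∎

## 5 Lower bounds for protocols with an Equality oracle

We now prove Theorem 1.4. As before, assume $\kappa:=\kappa(g)=\kappa_1(g)$. We may also assume $\kappa>5120n^3$.

### 5.1 Key definitions and lemmas

We first arrange for the distribution on cells to come from the marginals of $\mu$.

**Lemma 5.1.** *There is an $(8/\kappa)$-frame whose cells are rows and columns and in which $\pi=(\alpha+\beta)/2$, where $\alpha$ and $\beta$ are the row and column marginals of $\mu$.*

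*Proof.* Take $\mu_0,\pi_0$ from Fact 2.1(2). While some row or column $\ell$ has positive remaining mass less than $\pi_0(\ell)/2$, delete its mass. At most half of the total mass is deleted.

For a $1$-rectangle $A\times B$, apply Fact 2.1(2) to its surviving rows and columns. This shows that the remaining measure $\mu$ and its marginals satisfy
$$\mu(A\times B)\le\frac2\kappa(\alpha(A)+\beta(B)).$$
Normalizing $\mu$ preserves the inequality. Now apply Lemma 4.2 with $\eta=4/\kappa$. ∎

Fix this frame and let $\Lambda=\kappa/(320n)$. In place of a set we maintain a *weight* $\phi:Z^I\to[0,\infty)$, extended by zero to $\mathcal X^I\times\mathcal Y^I$.

**Definition 5.2 (Density function).** The *mass* of $\phi$ is $m(\phi)=\mathbb E_{s\sim\mu^I}\phi(s)$. Put
$$\sigma_A(\phi)=\mathop{\mathbb E}_{x\sim\alpha^I}\max_y\phi(x,y),\qquad \sigma_B(\phi)=\mathop{\mathbb E}_{y\sim\beta^I}\max_x\phi(x,y).$$
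The *density* of a nonzero weight is
$$\Psi(\phi)=\frac{m(\phi)}{\sqrt{\sigma_A(\phi)\sigma_B(\phi)}}.$$

Since $m\le\sigma_A$ and $m\le\sigma_B$, the density is at most one. Zeroing a part of $\phi$ that carries at most half of its mass loses at most a factor of two in density. We also define
$$\partial_j\phi=\mathop{\mathbb E}_{t\sim\mu^{I\setminus\{j\}}}\ \mathop{\mathbb E}_{C\sim\pi}\ \max_{e\in C}\phi(t,e)=\int_0^\infty\partial_j\{\phi>\tau\}\,d\tau.$$
Applying Lemma 3.6 to each set $\{\phi>\tau\}$ and integrating gives the following.

**Fact 5.3.** *If $\phi$ is supported in $R_I$, then the points that are not flexible in $R$ carry mass at most $\frac8\kappa\sum_{j\in I}\partial_j\phi$.*

A *row fiber in direction $j$* is a nonempty subset of $Z^I$ obtained by fixing $s_{-j}$ and the row of $s_j$. Column fibers are defined symmetrically. A fiber is *thin* if the average of $\phi$ on it, under the conditional distribution of $\mu^I$, is less than $1/\Lambda$ times the maximum of $\phi$ on it.

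**Lemma 5.4 (Projection lemma).** *Let $\phi\ne0$. Suppose that in some direction $j$ the thin row fibers, or the thin column fibers, carry mass at least $m(\phi)/(4n)$. Then there are a cell $C$ and a nonzero weight $\phi'$ supported in $\Pi_{j,C}(\operatorname{supp}\phi)$ with*
$$\Psi(\phi')\ge\frac{\sqrt\Lambda}{4n}\,\Psi(\phi).$$

**Lemma 5.5 (Oracle lemma).** *Let $\phi\ne0$ be supported in $R_I$, with $\sum_j\partial_j\phi\le2n\Lambda\,m(\phi)$. For any Equality test, there are a subrectangle $R'\subseteq R$ on which the answer is constant and a nonzero weight $\phi'$ supported in $R'_I$ such that*
$$\Psi(\phi')\ge\Psi(\phi)/10\qquad\text{and}\qquad\sum_j\partial_j\phi'\le20n\Lambda\,m(\phi').$$

*Proof of Theorem 1.4.* Fix a protocol of depth $d$. We follow Algorithm 1, starting with $\phi=1$ on $Z^n$. On arrival at each node, we require property (a) from Section 3.2, together with a nonzero weight $\phi$ supported in $R_I$ that satisfies
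$$\sum_{j\in I}\partial_j\phi\le20n\Lambda\,m(\phi).\tag{2}$$
This holds at the root. A round now has four steps.

1. *Pruning.* Zero the points that are not flexible. By Fact 5.3 and (2), they carry at most a fraction $(8/\kappa)\cdot20n\Lambda=1/2$ of the mass.
2. *Projection.* While Lemma 5.4 applies, take $j$, $C$ and $\phi'$ from it and query $z_j$. Restrict $R$ to $(x_j,y_j)\in C^{z_j}$, replace $\phi$ by $\phi'$, and remove $j$ from $I$. By Fact 3.5, the support stays flexible.
3. *Removing thin fibers.* Zero all thin fibers simultaneously, obtaining $\tilde\phi$. Each of the at most $2n$ families carries mass less than $m(\phi)/(4n)$, so $m(\tilde\phi)\ge m(\phi)/2$. On every fiber, the maximum of $\tilde\phi$ is at most $\Lambda$ times the average of $\phi$. Since $\pi=(\alpha+\beta)/2$, it follows that $\partial_j\tilde\phi\le\Lambda m(\phi)\le2\Lambda m(\tilde\phi)$.
4. *Communication.* Apply Lemma 5.5 to $\tilde\phi$ and move to the corresponding child. This restores (2).

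At the leaf, (2) and Fact 5.3 give a flexible point, so the label is valid as before.

Each round loses a factor of at most $2\cdot2\cdot10=40$ in density. Each query gains a factor of at least $\sqrt\Lambda/(4n)=\sqrt{\kappa/(5120n^3)}$. The density starts at one and never exceeds one, so the number $q$ of queries satisfies
$$q\log\frac{\kappa}{5120n^3}\le2d\log40\le11d.\qquad∎$$

### 5.2 Proofs of the projection and oracle lemmas

*Proof of Lemma 5.4.* By symmetry, consider row fibers. Let $\psi$ be the restriction of $\phi$ to the thin row fibers in direction $j$. For a row $a$ in the support of $\alpha$, let $\phi_a(t)$ be the average of $\psi$ on the fiber given by $t$ and $a$. Then $\phi_a$ is supported in the projection of $\operatorname{supp}\phi$ by the cell of $a$, and
$$\mathop{\mathbb E}_{a\sim\alpha}m(\phi_a)=m(\psi)\ge m(\phi)/(4n).$$

Write $t=(x',y')$. By thinness,
$$\phi_a(x',y')\le\Lambda^{-1}\max_y\phi((x',a),y).$$
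Hence $\mathbb E_a\sigma_A(\phi_a)\le\sigma_A(\phi)/\Lambda$. Also,
$$\phi_a(x',y')\le\mathop{\mathbb E}_{b\sim\mu(\cdot\mid a)}\max_x\phi(x,(y',b)).$$
After averaging over $a$, the column $b$ has distribution $\beta$. Hence $\mathbb E_a\sigma_B(\phi_a)\le\sigma_B(\phi)$. By Cauchy–Schwarz,
$$\mathop{\mathbb E}_a\sqrt{\sigma_A(\phi_a)\sigma_B(\phi_a)}\le\sqrt{\sigma_A(\phi)\sigma_B(\phi)/\Lambda}.$$
Comparing this with the average mass gives an $a$ for which $\phi_a$ is nonzero and has the required density. ∎

*Proof of Lemma 5.5.* For each row $x$ of $R_I$, choose a row of $R$ extending it, and let $p(x)$ be the string that Alice submits on that row. Define $q(y)$ for columns in the same way.

If the pairs with $p(x)=q(y)$ carry at least a fifth of the mass, take one *piece* $\phi\cdot\mathbf 1[p(x)=q(y)=w]$ for each string $w$. Otherwise, a uniformly random set $H$ of the submitted strings satisfies $p(x)\in H$ and $q(y)\notin H$ with probability $1/4$ for each unequal pair. In that case take the single piece $\phi\cdot\mathbf 1[p(x)\in H,\ q(y)\notin H]$ for a best choice of $H$.

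In both cases the pieces have total mass at least $m(\phi)/5$. Each is supported in the projection of a subrectangle of $R$ on which the answer is constant.

No two pieces share a row or a column of $R_I$, and every fiber lies within one row or one column. Therefore each of $\sigma_A$, $\sigma_B$ and $\partial_j$, summed over the pieces, is at most its value on $\phi$.

It follows that the pieces violating (2) have total mass at most $m(\phi)/10$. The others have total mass at least $m(\phi)/10$. By Cauchy–Schwarz, the sum of $\sqrt{\sigma_A\sigma_B}$ over them is at most $\sqrt{\sigma_A(\phi)\sigma_B(\phi)}$. So one of them has density at least $\Psi(\phi)/10$. ∎

## 6 Upper bounds for Equality and Greater-Than

We prove Theorem 1.5 using the promise behind unique-disjointness: at most one gadget outputs $1$. For Equality gadgets of sufficient size, deciding whether one does is hard [LM19, YZ23]. For their negations a checksum suffices, which is the familiar obstruction to lifting with Equality [LM19]. The next lemma shows that for Greater-Than, both versions are easy.

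**Lemma 6.1.** *Let $g\in\{\neg\mathrm{EQ}_b,\mathrm{GT}_b,\neg\mathrm{GT}_b\}$ and $u\ge2$. There is a protocol on $u$ instances that outputs $\sum_i g(x_i,y_i)$ whenever this sum is $0$ or $1$. On all inputs, it outputs a bit and costs at most $b+1$ for $\neg\mathrm{EQ}_b$, and $O(b\log u+u^2)$ for the other two gadgets.*

*Proof.* For $\neg\mathrm{EQ}_b$, compare $\bigoplus_i x_i$ with $\bigoplus_i y_i$.

For $\mathrm{GT}_b(x,y)=[x>y]$, scan the bit positions from the most significant one. Keep a set of *active* instances, initially $[u]$. At each position, let $P$ and $Q$ be the sets of active instances in which Alice and Bob, respectively, have a $1$. Alice sends $|P|$ and $\sum_{i\in P}i$, and Bob reports whether both numbers match those of $Q$.

If they do not match, the players exchange $P$ and $Q$. They output $1$ if $P\setminus Q\ne\emptyset$, and otherwise deactivate the nonempty set $Q\setminus P$. After the last position they output $0$. There are at most $u$ exchanges, which gives the cost bound.

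Under the promise, we show by induction that active pairs agree on all earlier positions and inactive pairs have $x_i<y_i$. Given this, every $i\in P\setminus Q$ has $x_i>y_i$, so $|P\setminus Q|\le1$. Equal sizes and equal sums then force $P=Q$. Thus every difference is detected, which proves both the induction step and correctness.

For $\neg\mathrm{GT}_b$, use $[x\le y]=[y+1>x]$ and exchange the roles of the players. ∎

To make the outer function total, we use a theorem of Pabbaraju [Pab26, Theorem 1]. For every $u\ge2$, there is an unambiguous DNF $H$ on $u^2$ variables with width $O(u)$ and $0$-certificate complexity $\Omega(u^2)$. Here *unambiguous* means that no assignment satisfies two terms. In particular, $\mathrm{DT}(H)=\Omega(u^2)$. The earlier function of [GPW18] would suffice up to logarithmic factors.

*Proof of Theorem 1.5.* Replace each variable $w_i$ of $H$ by a block of $u$ bits. Call a term a *witness* if, for each of its literals $w_i=c$, block $i$ has Hamming weight exactly $c$. Let $F:\{0,1\}^{u^3}\to\{0,1\}$ indicate whether there is a witness.

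*Queries.* An adversary answers $0$ to the first $u-1$ bits queried in each block. It answers the last bit according to an optimal adversary for $H$. An unfinished block can still be given weight $0$ or $1$, and on inputs with such weights $F$ equals $H$ applied to the weights. So $F$ is undetermined until $\mathrm{DT}(H)$ blocks are finished. Every decision tree for $F$ therefore has a path with $\Omega(u^3)$ answers $0$.

*Communication.* Let $g$ be a gadget from Lemma 6.1. Run that protocol on all $u^2$ blocks, obtaining a string $\tilde w$. If $\tilde w$ satisfies no term, output $0$. Otherwise it satisfies a unique term. Evaluate all $O(u^2)$ gadgets in the blocks of this term, and accept exactly when it is a witness.

The protocol accepts only if a witness exists. Conversely, the blocks of a witness satisfy the promise, so $\tilde w$ satisfies that term and the protocol finds it. The cost is $O(u^2b)$ for $\neg\mathrm{EQ}_b$, and $O(u^2b\log u+u^4)$ for $\mathrm{GT}_b$ and $\neg\mathrm{GT}_b$.

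For the first part, take $f_1(z)=F(\bar z)$ and $n=u^3$, where $\bar z$ is the bitwise complement. For the second, take $f_2(z,z')=F(z)\oplus F(\bar z')$ and $n=2u^3$. Fixing either half of the input gives the two query bounds. When $b\ge n$, the term $u^4$ in the cost is dominated by $u^2b$. ∎

### 6.1 Discussions and open problems

Our lower bounds lose an additive $O(\log n)$ per query, starting with the sum over all coordinates in Lemma 3.6. They therefore say nothing about gadgets of constant size. The frame constructions also use that the gadget is total.

Rank gives a direct-sum bound that is incomparable with the one from covers. Can $C^*(g)$ be replaced by the rank of $g$ in Theorem 1.1? The missing ingredient is a notion of flexibility for subspaces that survives projections.

Finally, Theorem 1.2 gives a sufficient condition for lifting, but not a necessary one. The gadget $\mathrm{MAJ}_3\circ\mathrm{EQ}_b$ has bounded $\kappa$, and yet it lifts by Theorem 1.1. We do not know whether $\log\kappa(g)$ in Theorem 1.2 can be replaced by a fixed power of $D^{\mathrm{EQ}}(g)$.

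## Appendix A. Missing proofs in Section 2

*Proof of Lemma 2.2.* Delete repeated rows and columns, and let $K=C^*(g)$. We first bound the size of the matrix.

Start with all rows. While at least two remain, choose a column $y_i$ that is not constant on them. Let $c_i$ be a least frequent value in this column among the remaining rows, and choose a remaining row $x_i$ with that value. Keep only the rows with value $1-c_i$.

Each step keeps at least half of the rows, so there are at least $\log|\mathcal X|$ steps. For $i<i'$ we have $g(x_{i'},y_i)\ne g(x_i,y_i)$. Hence no monochromatic rectangle contains two of the entries $(x_i,y_i)$, and there are at most $C_0^*+C_1^*\le2K$ steps. Thus $\log|\mathcal X|\le2K$, and likewise $\log|\mathcal Y|\le2K$.

Greedy rounding now covers each value by at most $K(1+\ln(|\mathcal X||\mathcal Y|))\le4K^2$ rectangles. By [AUY83], covers of sizes $M_0,M_1\ge1$ give a deterministic protocol of cost $O(\log(2M_0)\log(2M_1))$. ∎

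*Proof of Lemma 2.3.* (1) Splitting each blocky set into its rectangles gives $\kappa_c\le\mathrm{fbc}_c$.

For the other direction we use correlated sampling (see [Hol07]). Take a fractional $c$-cover of load $\kappa_c$. Give each rectangle of positive weight an independent exponential arrival time, with rate equal to its weight. Each row and each column selects the earliest rectangle that uses it, if there is one. The entries whose row and column select the same rectangle form a blocky set of $c$-entries.

For a given $c$-entry, the rectangles using its row or its column have total weight at most $2\kappa_c$. Those containing the entry have total weight at least one. So the entry is included with probability at least $1/(2\kappa_c)$, which gives $\mathrm{fbc}_c\le2\kappa_c$.

(2) Let $\nu$ be a distribution with $\big|\sum_{(x,y)\in Q}\nu(x,y)(-1)^{g(x,y)}\big|\le\Delta$ for every rectangle $Q$. Given a blocky set of $c$-entries, assign an independent uniform sign to each block. Let $\xi(x)$ and $\zeta(y)$ be the signs of the blocks using row $x$ and column $y$, or zero if there is no such block. The sum
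$$\sum_{x,y}\nu(x,y)(-1)^{g(x,y)+c}\,\xi(x)\zeta(y)$$
splits over four rectangles, so it is at most $4\Delta$. Its expectation is the measure of the blocky set. Choosing $c$ with $\nu(g^{-1}(c))\ge1/2$ gives $\mathrm{fbc}_c\ge1/(8\Delta)$. Now apply (1).

(3) Combine fractional covers of least load for the two values, and write $w_{A,B}$ for the weights. Let $\delta$ be the largest value of $\min\{\alpha(A),\beta(B)\}$ over monochromatic rectangles. The combined cover has load at most $2\kappa(g)$, so
$$1\le\sum w_{A,B}\,\alpha(A)\beta(B)\le\delta\sum w_{A,B}\big(\alpha(A)+\beta(B)\big)\le4\delta\,\kappa(g).\qquad∎$$
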